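\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{An Ordinary Resolution Proof Schema for the\\ Infinitary Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Non-injectivity Assertion} (NiA) is a schematic form of the infinitary
pigeonhole principle. The schematic CERES method turns its proof into a sequence of
clause sets $C(n)$. Cerna gave a resolution refutation of every $C(n)$, and generalized
the notion of resolution proof schema in order to express it. We give a short proof of
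his theorem. It is a single induction, and each step deletes one atom from a clause by
exchanging two terms. The induction can be written as an ordinary resolution proof schema
with six rules, provided that primitive recursive function symbols on the numeric sort are
admitted, as they are in Cerna's setting. It also yields the Herbrand sequent found by
Cerna.
\end{abstract}

\section{Introduction}

Gentzen's cut elimination~\cite{Gentzen} brings to light the terms on which a first-order
proof depends. The CERES method~\cite{CERES} reduces cut elimination to the refutation of
a \emph{characteristic clause set}. Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW}
extended it to \emph{proof schemata}, recursively defined sequences of proofs which take
the place of induction. The clause set then depends on a parameter $n$. Completeness of
resolution guarantees a refutation for each $n$, but the method needs more: one recursive
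description of all the refutations, called a \emph{resolution proof schema}.

The NiA-schema proves that no function $f:\mathbb{N}\to\{0,\dots,n\}$ is injective. We
call the values of $f$ \emph{colours}. Cerna and Leitsch~\cite{CL15} extracted and refuted
its clause set $C(n)$, but could not express their refutation as a resolution proof schema.
They later succeeded for an ordered variant of the principle~\cite{CL16}. The refutation of
$C(n)$, as presented by Cerna~\cite[Sec.~6]{Cerna}, derives two families of clauses
indexed by the permutations of the colours, and then argues by induction along a special
ordering of index pairs. Since the colours are eliminated in every possible order, Cerna
introduced recursion over \emph{carriage return lists} to formalize it, and considered it
unlikely that another refutation would avoid the difficulty. More expressive schematic
calculi have been developed since~\cite{CLL,LL}, but we know of no simpler explicit
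refutation of $C(n)$.

In this work we eliminate the colours once, in the order $0,1,\dots,n$, and permute the
\emph{arguments} of $f$ instead. The atoms to be eliminated form a triangle. We delete them
one at a time, and at each step an exchange of two arguments moves the next atom while
preserving the set of the others. The whole proof is Lem.~\ref{lem:clash} and
Thm.~\ref{thm:main}; it uses neither the completeness of resolution nor the finite
pigeonhole principle. Each step calls the preceding one exactly twice, so the recursion runs
over a plain counter. The permutation is only a parameter, which can be coded as a number.
With primitive recursive functions on numerals, which the language
of~\cite[Sec.~2.1]{Cerna} provides, this gives an ordinary resolution proof schema.

Two ingredients come from earlier work. The terms $t_j$ and the derivation in
Lem.~\ref{lem:clash} appear in~\cite[Sec.~7.3]{Cerna}. Exchanging pigeons is a familiar
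device in propositional proof complexity. It underlies the short refutations of the
pigeonhole clauses with the symmetry rule, due to Krishnamurthy~\cite{Krishnamurthy} and
Urquhart~\cite{Urquhart}, and those with redundancy rules~\cite{HKB,Rebola}. The
propositional core of our induction is an argument of this kind, and we do not claim the
device as new. Our contribution is to apply it to $C(n)$, in a form which primitive
recursion can carry out without any symmetry rule.

Sec.~\ref{sec:prelim} recalls the clause set and the schematic notions.
Sec.~\ref{sec:ref} proves the theorem. In Sec.~\ref{sec:schema} we transcribe the proof as
a schema and extract a Herbrand system. Sec.~\ref{sec:size} is a supplement on the size of
refutations, and Sec.~\ref{sec:concl} concludes.

\section{The Clause Set Schema and Resolution Proof Schemata}\label{sec:prelim}

\subsection{The characteristic clause set}

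A \emph{clause} is a sequent of atoms. We read both sides as sets, so contraction is
implicit. A \emph{subclause} is obtained by deleting zero or more atoms. For $n\ge0$, the
set $C(n)$ of~\cite[Sec.~5]{Cerna} consists of the following clauses, where
$\alpha,\beta,\gamma$ are variables:
\[
\begin{array}{ll}
C1 & \vdash \alpha\le\alpha\\
C2 & \max(\alpha,\beta)\le\gamma\vdash\alpha\le\gamma\\
C3 & \max(\alpha,\beta)\le\gamma\vdash\beta\le\gamma\\
C4(c) & f(\beta)=c,\ f(\alpha)=c,\ s(\beta)\le\alpha\vdash \qquad (0\le c\le n)\\
C5 & \vdash f(\alpha)=0,\ \dots,\ f(\alpha)=n.
\end{array}
\]
The symbols $=$, $\le$, $s$ and $\max$ are uninterpreted. \emph{Resolution on} an atom $P$
is the rule
\[
\frac{\Pi\vdash\Delta,P\qquad\quad P,\Pi'\vdash\Delta'}{\Pi,\Pi'\vdash\Delta,\Delta'}
\qquad (P\notin\Delta,\ P\notin\Pi').
\]
A clause is \emph{derivable} from $C(n)$ if this rule produces it from substitution
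instances of clauses of $C(n)$. In Sec.~\ref{sec:ref} and~\ref{sec:schema} all instances
are ground. Moving each substitution into the inference which uses the leaf gives the rule
$res(\sigma,P)$ of~\cite{Cerna}.

\subsection{Resolution proof schemata and Herbrand systems}

The following notions are needed only in Sec.~\ref{sec:schema}. We follow
\cite[Sec.~2]{Cerna}, which builds on~\cite{DLRW,CL16}, and omit the features we do not
use. There is a sort $\omega$ of numerals and a sort $\iota$ of individuals. Terms may
contain $\omega$-variables and function symbols defined by primitive recursion, including
symbols of type $\omega^m\to\omega$. Clauses such as $C5$ may also be defined by recursion.
\emph{Resolution terms} are built from clauses by the constructor $r(\rho;\rho';P)$. It
denotes resolution on $P$, with left premise given by $\rho$ and right premise by $\rho'$.

\begin{definition}[Resolution proof schema]\label{def:schema}
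A \emph{resolution proof schema} is a tuple of symbols $(\varrho_1,\dots,\varrho_m)$, each
with two rewrite rules
\[
\varrho_j(0,\bar w)\to\eta_j,\qquad \varrho_j(k+1,\bar w)\to\eta_j'.
\]
Here $\bar w$ is a vector of $\omega$-variables and $\eta_j,\eta'_j$ are resolution terms.
Both may call any $\varrho_l$ with $l>j$ on arbitrary $\omega$-terms. In addition,
$\eta_j'$ may call $\varrho_j$ with first argument $k$ and arbitrary $\omega$-terms as the
other arguments.
\end{definition}

We call these schemata \emph{ordinary}. The generalized schemata of~\cite[Sec.~7.2]{Cerna}
include them as a special case.

The end sequent of the NiA-schema is
\[
S(n)\equiv\quad\forall x\bigvee_{c=0}^{n}f(x)=c\ \vdash\ \exists x\exists y\,(x<y\wedge f(x)=f(y)).
\]
Its non-logical axioms are the instances of $C1$, $C2$, $C3$ and of
\begin{equation}\label{eq:ax}
s(\beta)\le\alpha\vdash\beta<\alpha,\qquad\quad f(\beta)=c,\ f(\alpha)=c\vdash f(\beta)=f(\alpha).
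\end{equation}
A \emph{Herbrand system} for $S(n)$ is a rewrite system which computes from $n$ a list
$w^\Phi(n)$ of terms and a list $w^\Psi(n)$ of pairs of terms, with the following property.
Replace the antecedent of $S(n)$ by the conjunction of its instances at $w^\Phi(n)$, and the
succedent by the disjunction of its instances at $w^\Psi(n)$. Then the resulting
\emph{Herbrand sequent} is provable from the axioms.

\section{Refutation of the Characteristic Clause Set}\label{sec:ref}

Fix $n\ge0$, and define the terms $t_0=0$ and $t_{j+1}=\max(s(t_j),t_j)$. We first show
that no two of them can share a colour.

\begin{lemma}\label{lem:clash}
For $p\ne q$ and $0\le c\le n$, the clause $f(t_p)=c,\ f(t_q)=c\vdash$ is derivable from
$C(n)$.
\end{lemma}

\begin{proof}
We may assume $p<q$. The clauses
\[
t_{j+1}\le t_q\vdash t_j\le t_q \qquad\text{and}\qquad t_{p+1}\le t_q\vdash s(t_p)\le t_q
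\]
are instances of $C3$ and $C2$. Start from the instance $\vdash t_q\le t_q$ of $C1$. Resolve
with the first clause for $j=q-1,\dots,p+1$, and then with the second. This gives
$\vdash s(t_p)\le t_q$, which we resolve with $C4(c)$.
\end{proof}

\begin{definition}\label{def:triangle}
List the $M=(n+1)(n+2)/2$ pairs $(i,c)$ with $0\le i\le c\le n$ in the order
\[
(0,0),\quad (0,1),(1,1),\quad (0,2),(1,2),(2,2),\quad\dots,\quad(0,n),\dots,(n,n),
\]
and call them $(i_0,c_0),\dots,(i_{M-1},c_{M-1})$. An \emph{arrangement}
$u=(u_0,\dots,u_{n+1})$ is a permutation of $(t_0,\dots,t_{n+1})$. For $0\le k\le M$ put
\[
\Delta_k(u)=\{\,f(u_{i_l})=c_l \;:\; k\le l<M\,\}.
\]
\end{definition}

\begin{theorem}[{\cite{CL15}, \cite[Sec.~6]{Cerna}}]\label{thm:main}
For every $n\ge0$, the empty clause is derivable from $C(n)$.
\end{theorem}

\begin{proof}
We show by induction on $k\le M$ that, for every arrangement $u$, a subclause of
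$\vdash\Delta_k(u)$ is derivable. This suffices because $\Delta_M(u)$ is empty. For $k=0$
take the instance $\vdash f(u_0)=0,\dots,f(u_0)=n$ of $C5$.

For the step from $k$ to $k+1$, let $(i,c)=(i_k,c_k)$, and let $v$ be $u$ with the entries
at positions $i$ and $c+1$ exchanged. Then
\[
\Delta_{k+1}(v)=\Delta_{k+1}(u).
\]
Indeed, no colour below $c$ occurs in these sets. Colour $c$ occurs at the positions
$i+1,\dots,c$, which are not moved. Each colour $d$ with $c<d\le n$ occurs at all the
positions $0,\dots,d$, which include both $i$ and $c+1$.

The induction hypothesis for $u$ and for $v$ therefore gives subclauses of
\[
\vdash\Delta_{k+1}(u),\ f(u_i)=c\qquad\text{and}\qquad\vdash\Delta_{k+1}(u),\ f(u_{c+1})=c.
\]
If one of them lacks the last atom, it is already as required. Otherwise resolve the two in
turn with the clause $f(u_i)=c,\ f(u_{c+1})=c\vdash$ of Lem.~\ref{lem:clash}. The result is
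a subclause of $\vdash\Delta_{k+1}(u)$.
\end{proof}

\begin{example}
For $n=1$ the induction derives the following clauses, each for every arrangement $u$.
\[
\begin{array}{lll}
k=0: & \vdash f(u_0)=0,\ f(u_0)=1 & \text{instance of } C5\\
k=1: & \vdash f(u_0)=1,\ f(u_1)=1 & \text{by exchanging } u_0,u_1\\
k=2: & \vdash f(u_1)=1 & \text{by exchanging } u_0,u_2\\
k=3: & \vdash & \text{by exchanging } u_1,u_2
\end{array}
\]
\end{example}

\section{Resolution Proof Schema and Herbrand System}\label{sec:schema}

\subsection{The schema}

We regard $t_j$ as a defined function of $j$, and $M$ as a function $M(n)$. The numbers
$i_k,c_k$ are determined by $k=c_k(c_k+1)/2+i_k$ and $0\le i_k\le c_k$, so they are
primitive recursive functions of $k$ alone. Fix a standard primitive recursive coding of
finite sequences of numbers. Let $w[j]$ be entry $j$ of the sequence coded by $w$, counting
from $0$. Let $\mathit{sw}(w,j,j')$ code that sequence with entries $j$ and $j'$ exchanged,
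and let $\mathit{id}(n)$ code $(0,\dots,n+1)$. These functions are primitive recursive too.
Subtraction is truncated at $0$, and $C5(N,t)$ denotes the clause
$\vdash f(t)=0,\dots,f(t)=N$. The rules are:
\begin{align*}
\varrho_1(0)&\to\varrho_2(M(0),\mathit{id}(0),0)\\
\varrho_1(k+1)&\to\varrho_2(M(k+1),\mathit{id}(k+1),k+1)\\[1ex]
\varrho_2(0,w,N)&\to C5(N,t_{w[0]})\\
\varrho_2(k+1,w,N)&\to r\bigl(\varrho_2(k,w',N);\ r(\varrho_2(k,w,N);\,E;\,f(t_a)=c_k);\ f(t_b)=c_k\bigr)\\[1ex]
\varrho_3(0,q)&\to(\vdash t_q\le t_q)\\
\varrho_3(k+1,q)&\to r\bigl(\varrho_3(k,q);\ (t_{q-k}\le t_q\vdash t_{q-k-1}\le t_q);\ t_{q-k}\le t_q\bigr).
\end{align*}
In the fourth rule we abbreviate $w'=\mathit{sw}(w,i_k,c_k+1)$, $a=w[i_k]$ and
$b=w[c_k+1]$. With $p$ the smaller and $q$ the larger of the numbers $a,b$, the term $E$ is
\begin{align*}
E&=r\bigl(E';\ (f(t_p)=c_k,\,f(t_q)=c_k,\,s(t_p)\le t_q\vdash);\ s(t_p)\le t_q\bigr),\quad\text{where}\\
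E'&=r\bigl(\varrho_3(q-p-1,q);\ (t_{p+1}\le t_q\vdash s(t_p)\le t_q);\ t_{p+1}\le t_q\bigr).
\end{align*}

\begin{theorem}\label{thm:schema}
Over the primitive recursive function symbols just introduced,
$(\varrho_1,\varrho_2,\varrho_3)$ is an ordinary resolution proof schema. For every
$n\ge0$, the normal form of $\varrho_1(n)$ is a resolution refutation of $C(n)$.
\end{theorem}

\begin{proof}
The rules have the form required by Def.~\ref{def:schema}. By induction on $k\le q$, the
term $\varrho_3(k,q)$ derives $\vdash t_{q-k}\le t_q$. Hence, for $p<q$, the term $E$ is the
derivation of Lem.~\ref{lem:clash}.

Let $w$ code a permutation of $(0,\dots,n+1)$, and put $u_j=t_{w[j]}$. Then
$\varrho_2(k,w,n)$ is stage $k$ of the proof of Thm.~\ref{thm:main} for $u$, except that the
two resolution steps are always performed. So we need only check that the atoms resolved on
are always present. We add the following to the induction hypothesis:
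\begin{quote}
If $k\le l<M$ and $i_l\le c_k$, then the clause derived at stage $k$ for $u$ contains
$f(u_{i_l})=c_l$.
\end{quote}
The case $l=k$, applied to $u$ and to $v$, is what we need. For $k=0$ the statement holds
because $c_0=0$ and the clause is $C5(n,u_0)$.

Assume it for $k$, and let $(i,c)$ and $v$ be as in the proof of Thm.~\ref{thm:main}. Let
$(j,d)=(i_l,c_l)$, where $k<l<M$ and $j\le c_{k+1}$; thus $j\le c+1$. If $j\le c$, then
$f(u_j)=d$ occurs in the clause for $u$. If $j=c+1$, then $d>c$, so the clause for $v$
contains $f(v_i)=d$, which is the atom $f(u_j)=d$. In both cases the atom differs from the
two atoms resolved on, so it occurs at stage $k+1$.

Finally, $\varrho_1(n)$ rewrites to stage $M$ for the arrangement $(t_0,\dots,t_{n+1})$,
which ends in the empty clause.
\end{proof}

\subsection{The Herbrand system}

The refutation uses $C5$ only at $t_0,\dots,t_{n+1}$, and $C4$ only at pairs $(t_p,t_q)$
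with $p<q\le n+1$. These pairs are exactly the $(t_{i_k},t_{c_k+1})$ with $k<M(n)$. Writing
$[x\mid L]$ for the list with head $x$ and tail $L$, we therefore take the rules
\[
\begin{array}{lll}
w^\Phi(0)\to[t_1,t_0], & w^\Phi(k+1)\to[t_{k+2}\mid w^\Phi(k)], &\\[.5ex]
L(0)\to[\,], & L(k+1)\to[(t_{i_k},t_{c_k+1})\mid L(k)], & w^\Psi(k)\to L(M(k)).
\end{array}
\]

\begin{corollary}\label{cor:herbrand}
These rules, with those of the defined function symbols, form a Herbrand system for $S(n)$.
Its Herbrand sequent is that of~\cite[Sec.~7.3]{Cerna}:
\[
\bigwedge_{j=0}^{n+1}\ \bigvee_{c=0}^{n}f(t_j)=c\ \vdash
\bigvee_{0\le p<q\le n+1}\bigl(t_p<t_q\wedge f(t_p)=f(t_q)\bigr).
\]
\end{corollary}

\begin{proof}
Write this sequent as $A\vdash B$. For $j\le n+1$, the sequent
$A\vdash f(t_j)=0,\dots,f(t_j)=n$ is provable propositionally. For $p<q\le n+1$, the proof
of Lem.~\ref{lem:clash} obtains $\vdash s(t_p)\le t_q$ from $C1$--$C3$. The
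axioms~\eqref{eq:ax} then give $\vdash t_p<t_q$, and hence $f(t_p)=c,\ f(t_q)=c\vdash B$.
In the refutation, put these proofs in place of the leaves $C5$ and of the subderivations
$E$. Read each remaining resolution step as an atomic cut with contractions. The result is
a proof of $A\vdash B$.
\end{proof}

\section{The Size of the Refutation}\label{sec:size}

The schema is short, but the tree it unfolds to is large: it has $2^{M}$ leaves of type
$C5$. If a small refutation is wanted, one can take the colour-by-colour refutation of the
propositional pigeonhole clauses (see~\cite{BP}) and run it on variables, so that each stage
is derived only once. Nothing above depends on this variant. Its stages call their
predecessors an unbounded number of times, and we do not present it as a schema.

\begin{proposition}
If derived clauses may be reused under arbitrary substitutions, then $C(n)$ has a refutation
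with $O(n^3)$ resolution steps.
\end{proposition}

\begin{proof}
Take variables $x_0,\dots,x_{n+1}$, and put
\[
\Gamma_k=\{s(x_i)\le x_j: 0\le i<j\le k\},\qquad
\Lambda_k=\{f(x_i)=d: 0\le i\le k\le d\le n\}.
\]
We derive a subclause of $\Gamma_k\vdash\Lambda_k$ for each $k\le n+1$. Whenever a premise
lacks the atom to be resolved on, we keep that premise in place of the resolvent. For $k=0$
take $C5$.

Suppose we have the clause for some $k\le n$, and let $A_j$ be the atom $f(x_j)=k$. For
$i\le k+1$, rename $x_0,\dots,x_k$, in order, to $x_0,\dots,x_{k+1}$ with $x_i$ left out.
This gives a subclause $K_i$ of
\[
\Gamma_{k+1}\vdash\Lambda_{k+1},\ \{A_j: j\le k+1,\ j\ne i\}.
\]
For $j\neq i$, some instance of $C4(k)$ is a subclause of $A_i,A_j,\Gamma_{k+1}\vdash$.
Resolving $K_i$ with these instances gives a subclause of
$A_i,\Gamma_{k+1}\vdash\Lambda_{k+1}$. Do this for each $i\le k$, and resolve $K_{k+1}$ with
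the results. We obtain a subclause of $\Gamma_{k+1}\vdash\Lambda_{k+1}$ in at most
$(k+1)(k+2)$ steps.

The set $\Lambda_{n+1}$ is empty. Substitute $t_j$ for each $x_j$, and remove the $O(n^2)$
atoms of $\Gamma_{n+1}$ with the clauses $\vdash s(t_i)\le t_j$. The proof of
Lem.~\ref{lem:clash} derives each of these in $O(n)$ steps.
\end{proof}

\section{Conclusion}\label{sec:concl}

The clause set of the NiA-schema can be refuted by one induction which eliminates the colours
in a fixed order. The refutation and its Herbrand system need no carriage return lists, once
$\omega$-variables and primitive recursive functions on numerals are available. We use these
functions to compute the length of the recursion and to code the arrangement, and we make no
claim about a language whose only numeric function symbols are $0$ and $s$. The generalized
schemata of~\cite{Cerna} were also designed for other clause sets arising in cut elimination.
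It remains to be seen which of those can be treated by a similar exchange of terms.

\begin{thebibliography}{99}

\bibitem{CERES}
M.~Baaz and A.~Leitsch.
Cut-elimination and redundancy-elimination by resolution.
\emph{Journal of Symbolic Computation}, 29(2):149--176, 2000.

\bibitem{BP}
S.~Buss and T.~Pitassi.
Resolution and the weak pigeonhole principle.
In \emph{Computer Science Logic (CSL '97)}, LNCS 1414. Springer, 1998.

\bibitem{Cerna}
D.~M. Cerna.
A generalized resolution proof schema and the pigeonhole principle.
arXiv:1608.07792, 2016.

\bibitem{CL15}
D.~Cerna and A.~Leitsch.
Analysis of clause set schema aided by automated theorem proving: a case study.
arXiv:1503.08551, 2015.

\bibitem{CL16}
D.~Cerna and A.~Leitsch.
Schematic cut elimination and the ordered pigeonhole principle.
arXiv:1601.06548, 2016.

\bibitem{CLL}
D.~M. Cerna, A.~Leitsch and A.~Loli\'c.
Schematic refutations of formula schemata.
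\emph{Journal of Automated Reasoning}, 65(5):599--645, 2021.

\bibitem{DLRW}
C.~Dunchev, A.~Leitsch, M.~Rukhaia and D.~Weller.
CERES for first-order schemata.
arXiv:1303.4257, 2013.

\bibitem{Gentzen}
G.~Gentzen.
Untersuchungen \"uber das logische Schlie{\ss}en.
\emph{Mathematische Zeitschrift}, 39:176--210 and 405--431, 1935.

\bibitem{HKB}
M.~J.~H. Heule, B.~Kiesl and A.~Biere.
Short proofs without new variables.
In \emph{Automated Deduction (CADE 26)}, LNCS 10395. Springer, 2017.

\bibitem{Krishnamurthy}
B.~Krishnamurthy.
Short proofs for tricky formulas.
\emph{Acta Informatica}, 22:253--275, 1985.

\bibitem{LL}
A.~Leitsch and A.~Loli\'c.
Herbrand's theorem in refutation schemata.
arXiv:2402.13905, 2024.

\bibitem{Rebola}
A.~Rebola-Pardo.
Even shorter proofs without new variables.
arXiv:2307.12098, 2023.

\bibitem{Urquhart}
A.~Urquhart.
The symmetry rule in propositional logic.
\emph{Discrete Applied Mathematics}, 96--97:177--193, 1999.

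\end{thebibliography}
\end{document}
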